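\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ext}{Ext}

\title{BDDC bounds without the subdomain inf-sup constant for divergence free virtual elements in some classes of perforated planar domains}
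\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing domain decomposition by constraints (BDDC) preconditions the divergence free virtual element discretization of the two-dimensional Stokes equations with condition number at most $C\tilde\beta^{-2}(1+\log(Hk^2/h))^2$. Here $\tilde\beta$ is the inf-sup constant of the subdomains, and $\tilde\beta^{-2}$ can grow at least like the number of obstacles in a subdomain. We remove this factor in three settings, using only the vertices and one flux per edge as primal constraints. The first consists of subdomains of any shape whose edges have regular, obstacle-free neighborhoods. The second consists of nonperiodic media of separated, evenly spread grains that keep clear of the ends of the edges. The third consists of square lattices of symmetric convex grains with arbitrarily narrow gaps, partitioned along lattice lines. The preconditioner is unchanged, except that the second setting uses deluxe scaling when the interface approaches the grains or separates different media. We also prove that multiplicity scaling fails at an interface between free fluid and a porous medium. The constants depend on the regularity parameters of the elements and of the three settings, on the number of edges per subdomain, and on the stability ratio of the discrete form. The mesh need not be quasi-uniform.
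\end{abstract}

\section{Introduction}
Balancing domain decomposition by constraints (BDDC) \cite{Doh} is a nonoverlapping domain decomposition preconditioner \cite{TW}, in which independent subdomain solves are coupled by a few primal constraints and by an average on the interface. Li and Widlund \cite{LW} adapted it to the Stokes equations with discontinuous pressures. Later developments include the deluxe average \cite{DW}, versions for the Darcy and Brinkman models \cite{ZT,ZhT}, and a theory of the related FETI-DP method for elliptic problems on irregular planar subdomains \cite{KRW}.

The virtual element method (VEM) \cite{basic} discretizes partial differential equations on general polygonal meshes. For the Stokes equations, the spaces of \cite{BLV} give velocities that are exactly divergence free. Polygonal meshes are particularly convenient when the fluid fills a complicated region, such as the pore space of a granular material.

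BDDC was analyzed for scalar VEM problems in \cite{BPP}. Bevilacqua and Scacchi \cite{BS} treated the two-dimensional Stokes problem on quasi-uniform meshes. With the subdomain vertices and one flux per edge as primal constraints, their Theorem 5.1 gives the smallest eigenvalue $1$ and
\begin{equation}\label{old}
\lambda_{\max}\le \frac{C}{\tilde\beta^{2}}\Big(1+\log\frac{Hk^2}{h}\Big)^2 .
\end{equation}
Here $H$ is the subdomain size, $h$ the mesh size, $k$ the degree, and $\tilde\beta$ the discrete inf-sup constant, which the proof applies on each subdomain. The factor $\tilde\beta^{-2}$ comes from comparing Stokes extensions with harmonic extensions \cite{BP}. It is also present in \cite{LW} and in the three-dimensional theory \cite{BDZS}. It is harmless on regular subdomains without holes, but on a square with $n^2$ evenly spread grains, of size comparable to their spacing, it is at least $cn^2$ (Proposition \ref{beta}). The degeneration of inf-sup constants in slender and pillared domains, and its consequences for preconditioning, are studied in \cite{SKKM,XGX,XXG}. Adaptive coarse spaces \cite{BDZS,BKL} can enforce a small condition number, at the price of local eigenproblems and additional constraints. We know of no earlier BDDC estimate for resolved Stokes flow that is uniform in the number of obstacles and has a fixed number of constraints per subdomain.

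In this paper we prove
\begin{equation}\label{new}
\lambda_{\max}\le C\Big(1+\log\frac{Hk^2}{h}\Big)^2
\end{equation}
for the coarse space of \cite{BS}, under assumptions that concern only two patches attached to each edge (Theorem \ref{main}). Elsewhere the shape of the subdomains plays no role. The edges may be jagged, and the mesh may be graded, with $h$ the shortest mesh edge on the interface. The constant depends on the shape regularity of the elements, the number of edges per subdomain, the constants in the assumptions, and the stability ratio of the discrete form. We obtain \eqref{new} in the following explicit cases.
\begin{enumerate}
\item The patches are uniform domains without obstacles. The preconditioner is that of \cite{BS} (Theorem \ref{clear}).
\item The patches are uniform domains containing separated, evenly spread grains of any shape, which keep clear of the ends of the edge. With deluxe scaling, the interface may cut through the grains and the permeability may jump arbitrarily across it. The preconditioner of \cite{BS} suffices if the interface stays away from the grains and the two permeabilities are comparable (Theorem \ref{gran}).
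\item Symmetric convex grains form a square lattice with arbitrarily narrow gaps, and the subdomains are blocks of lattice cells. The preconditioner is that of \cite{BS} (Theorem \ref{tight}).
\end{enumerate}
Some restriction is necessary: for the preconditioner of \cite{BS}, \eqref{new} is false at an interface between free fluid and a porous medium (Proposition \ref{fail}).

Our proof never corrects a divergence on a subdomain. It cuts off the stream function, using a function that is locally constant on the obstacles. Several ingredients are borrowed. The outline of the edge estimate is classical \cite{TW,KRW}, and the stream function structure of these virtual elements is described in \cite{BMV}. Lemma \ref{prod} is a variant of the Gagliardo--Nirenberg argument \cite{Nir}, and Lemma \ref{modulus} is of Brezis--Gallouet type \cite{BG}. Lemma \ref{flat} is a stream function form of the restriction operators of Tartar and Allaire \cite{Tar,All}. Theorem \ref{tight} uses the idea of network approximation \cite{BKN}.

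Sections 2 and 3 present the problem and its discretization, and Section 4 defines the preconditioner. The general estimate is proved in Section 5 and the three cases are treated in Section 6. Section 7 compares \eqref{new} with \eqref{old}, and Section 8 concludes.

\section{Continuous problem}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon, possibly with many holes. No constant below depends on its Lipschitz character. We call $\R^2\setminus\Omega$ the \emph{solid}. Given a uniformly positive viscosity $\nu\in L^\infty(\Omega)$ and a load $\mathbf f$, we seek $(\bu,p)\in[H_0^1(\Omega)]^2\times L^2_0(\Omega)$ such that
\[
a(\bu,\bv)+b(\bv,p)=(\mathbf f,\bv),\qquad b(\bu,q)=0
\]
for all $(\bv,q)$ in the same space, where $a(\bu,\bv)=\int_\Omega\nu\nabla\bu:\nabla\bv$ and $b(\bv,q)=\int_\Omega q\dv\bv$.

We write $\|\cdot\|_A$ for the $L^2(A)$ norm, $|\cdot|_{s,A}$ for the $H^s(A)$ seminorm and $\langle\cdot\rangle_A$ for the mean over $A$. On a simply connected polygon, a divergence free $H^1$ field equals $\curl\psi=(\partial_2\psi,-\partial_1\psi)$ for a stream function $\psi\in H^2$. Then $|\curl\psi|_1=|\psi|_2$, and the flux through an arc is the increment of $\psi$ along it.

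For discs $B_t\subset B_T$ of radii $t\le T$ we shall use
\begin{equation}\label{log}
\|u-\langle u\rangle_{B_T}\|_{B_t}\le C\,t\,\big(1+\log(T/t)\big)^{1/2}|u|_{1,B_T}.
\end{equation}
This follows from H\"older's inequality and the Sobolev inequality $\|u-\langle u\rangle_{B_T}\|_{L^q(B_T)}\le C\sqrt q\,T^{2/q}|u|_{1,B_T}$, with $q=2+\log(T/t)$.

\section{Virtual element discretization}
Let $\mathcal T_h$ be a conforming polygonal mesh of $\Omega$ on which $\nu$ is piecewise constant. For a fixed $\gamma_0>0$, every element $K$, of diameter $h_K$, satisfies:
\begin{itemize}
\item[\textbf{(A1)}] $K$ is star-shaped with respect to a disc of radius $\gamma_0h_K$;
\item[\textbf{(A2)}] distinct vertices of $K$ are at least $\gamma_0h_K$ apart.
\end{itemize}
Hence each element has boundedly many edges, and each node belongs to boundedly many elements. Quasi-uniformity is not assumed.

For $k\ge2$ we use the reduced spaces of \cite{BLV}, as in \cite{BS}. The space $\widehat\bV_h^K$ consists of the fields $\bv\in[H^1(K)]^2$ that are continuous and piecewise of degree $k$ on $\partial K$, have constant divergence, and satisfy $-\Delta\bv-\nabla s\in G_{k-2}^\perp$ for some $s\in L^2(K)$. Here $G_{k-2}^\perp$ is the $L^2(K)$-orthogonal complement of $\nabla\mathbb P_{k-1}$ in $[\mathbb P_{k-2}]^2$. A field is \emph{discrete} if it is in $H^1$ and belongs to $\widehat\bV_h^K$ on each element. The space $\widehat\bV_h$ consists of the discrete fields that vanish on $\partial\Omega$, and $Q_h$ of the piecewise constants with mean zero.

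Put $\ell=1+\log k$. A polynomial $w$ of degree $k$ on a segment $e$ with end point $z$ satisfies
\begin{equation}\label{poly}
\osc_e w\le C\sqrt\ell\,|w|_{1/2,e},\qquad
\int_e\frac{|w(y)-w(z)|^2}{|y-z|}\,dy\le C\ell\,(\osc_ew)^2 .
\end{equation}
The first bound is proved in \cite[Section 6]{BCMP}. For the second, use Markov's inequality where $|y-z|<|e|/k^2$, and bound the numerator by $(\osc_ew)^2$ elsewhere.

\begin{lemma}\label{elem}
Let $\bw$ be continuous and piecewise of degree $k$ on $\partial K$, with zero total flux. Then $\bw$ has a divergence free extension $\bv\in\widehat\bV_h^K$ with
\[
|\bv|_{1,K}^2\le C\sum_{e\subset\partial K}\big(|\bw|_{1/2,e}^2+\ell\,(\osc_e\bw)^2\big),
\]
where $C$ depends only on $\gamma_0$. If $\bw$ is piecewise quadratic, the right-hand side can be replaced by $C\sum_e(\osc_e\bw)^2$.
\end{lemma}
\begin{proof}
The divergence free extension $\bv$ of least $H^1$ seminorm solves a homogeneous Stokes problem, so it lies in $\widehat\bV_h^K$. A trace lifting and the right inverse of the divergence on a star-shaped domain \cite[Lemma III.3.1]{Gal} give $|\bv|_{1,K}\le C|\bw|_{1/2,\partial K}$. In the double integral that defines $|\bw|_{1/2,\partial K}^2$, a pair of adjacent edges is controlled by the second bound in \eqref{poly}. A pair of nonadjacent edges contributes at most $C(\osc_{\partial K}\bw)^2$. For quadratics, use \eqref{poly} with degree $2$ and $|\bw|_{1/2,e}\le C\osc_e\bw$.
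\end{proof}

\subsection{Discrete problem}
The discrete problem is posed in $\widehat\bV_h\times Q_h$, with $a$ replaced by a computable symmetric form $a_h=\sum_Ka_h^K$; see \cite{BLV}. We only use its stability,
\begin{equation}\label{stab}
\alpha_*|\bv|_{1,K}^2\le a_h^K(\bv,\bv)\le\alpha^*|\bv|_{1,K}^2\qquad\text{for all }\bv\in\widehat\bV_h^K .
\end{equation}
The stability ratio $\alpha^*/\alpha_*$ contains the viscosity contrast and any dependence of the stabilization on $k$. We display it explicitly, and from now on $C$ and $c$ are independent of $k$.

The discrete inf-sup condition holds, with some positive constant, on every connected Lipschitz union of elements \cite{BLV}. This fact is used only to know that the problems below are solvable.

\section{Construction of the BDDC preconditioner}
\subsection{Domain decomposition}
We split $\Omega$ into nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$, with interface $\Gamma=\bigcup_i\partial\Omega_i\setminus\partial\Omega$.
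\begin{itemize}
\item[\textbf{(S1)}] Each $\Omega_i$ is a connected Lipschitz union of elements. No bound on its Lipschitz character is required.
\item[\textbf{(S2)}] The interface is divided into edges and vertices, and each subdomain has at most $N_*$ edges.
\end{itemize}
An \emph{edge} is a simple open polygonal arc $\cE$, which may pass through the solid. Its end points $x_0\ne x_1$ are the \emph{vertices}. Its fluid part $\Gamma_\cE=\cE\cap\Omega$ is shared by exactly two subdomains $\Omega_i$, $\Omega_j$, and consists of finitely many chains of mesh edges with disjoint closures. The first and last mesh edges, $e_0$ and $e_1$, end at $x_0$ and $x_1$. We set
\begin{equation}\label{Ldef}
H_\cE=\diam\cE,\qquad h_\cE=\min\{|e_0|,|e_1|\},\qquad L=1+\log(H_\cE/h_\cE),\qquad \Lambda=L+\ell .
\end{equation}

\subsection{Decomposition of the virtual element spaces}
Let $\bV_\Gamma^{(i)}$ be the space of traces of $\widehat\bV_h$ on $\partial\Omega_i$, let $\bV_\Gamma=\prod_i\bV_\Gamma^{(i)}$, and let $\widehat\bV_\Gamma$ be its continuous subspace. Elimination of the interior velocities and of the pressures with zero subdomain means gives the Schur complements $S_\Gamma^{(i)}$. The associated seminorm is
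\[
|\bv_i|_{S_i}^2=\min\Big\{\sum_{K\subset\Omega_i}a_h^K(\bw,\bw):\ \bw\text{ discrete},\ \bw|_{\partial\Omega_i}=\bv_i,\ \dv\bw\text{ constant in }\Omega_i\Big\}.
\]
We put $|\bv|_S^2=\sum_i|\bv_i|_{S_i}^2$. The remaining pressures form the space $Q_0\subset Q_h$ of subdomainwise constants.

Let $\bV_\cE$ be the space of continuous fields of piecewise degree $k$ on $\Gamma_\cE$ that vanish at the ends of every chain and have zero \emph{total} flux out of $\Omega_i$. We extend them by zero to $\partial\Omega_i$ and $\partial\Omega_j$. The partially assembled space is
\[
\widetilde\bV_\Gamma=\{\bv\in\bV_\Gamma:\ (\bv_i-\bv_j)|_{\Gamma_\cE}\in\bV_\cE\ \text{ for every edge }\cE\}.
\]
Thus the primal constraints are the velocities at the vertices and one flux per edge, however many obstacles the edge crosses.

\subsection{BDDC preconditioner}
Let $\widetilde S_\Gamma$ be the restriction of $\bigoplus_iS_\Gamma^{(i)}$ to $\widetilde\bV_\Gamma$, and let $\widetilde B_{0\Gamma}$ represent the form $\sum_iq_i\int_{\partial\Omega_i}\bv_i\cdot\mathbf n$ on $\widetilde\bV_\Gamma\times Q_0$. We set
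\[
\widetilde S=\begin{bmatrix}\widetilde S_\Gamma&\widetilde B_{0\Gamma}^T\\ \widetilde B_{0\Gamma}&0\end{bmatrix}.
\]
The interface operator $\widehat S$ is its restriction to $\widehat\bV_\Gamma\times Q_0$.

To average $\bv\in\widetilde\bV_\Gamma$, we split the jump $\bg=\bv_i-\bv_j$ on each edge as $\bg=\bg_i-\bg_j$, with $\bg_i,\bg_j\in\bV_\cE$, and put $E_D\bv=\bv_i-\bg_i=\bv_j-\bg_j$ on $\Gamma_\cE$. We consider two splittings.
\begin{itemize}
\item \emph{Multiplicity scaling}, used in \cite{BS}: $\bg_i=-\bg_j=\bg/2$.
\item \emph{Deluxe scaling} \cite{DW,ZT,BDZS}: the splitting that minimizes $|\bg_i|_{S_i}^2+|\bg_j|_{S_j}^2$. It is given by $\bg_i=(S_\cE^{(i)}+S_\cE^{(j)})^{-1}S_\cE^{(j)}\bg$, where $S_\cE^{(i)}$ is the restriction of $S_\Gamma^{(i)}$ to $\bV_\cE$.
\end{itemize}
With $\widetilde R_D^T=\operatorname{diag}(E_D,I)$, the preconditioner is $M^{-1}=\widetilde R_D^T\widetilde S^{-1}\widetilde R_D$.

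\section{Theoretical estimates}
Let $\widetilde\bV_{\Gamma,B}=\ker\widetilde B_{0\Gamma}$ and $\widehat\bV_{\Gamma,B}=\widehat\bV_\Gamma\cap\widetilde\bV_{\Gamma,B}$. The subdomain fluxes of an element of $\widetilde\bV_\Gamma$ add up to zero. Hence on $\widetilde\bV_{\Gamma,B}$ they all vanish, and the minimal extensions are divergence free. The conjugate gradient method works in the \emph{benign space} $\widehat\bV_{\Gamma,B}\times Q_0$, and all eigenvalues below refer to this space. We first recall the algebraic step of \cite{LW,BS}.

\begin{lemma}\label{alg}
On the benign space, $M^{-1}\widehat S$ is symmetric with respect to $\widehat S$, its smallest eigenvalue is $1$, and
\[
\lambda_{\max}=\max_{0\ne\bv\in\widetilde\bV_{\Gamma,B}}|E_D\bv|_S^2/|\bv|_S^2 .
\]
\end{lemma}
\begin{proof}
The fields in $\bV_\cE$ have zero flux, so $\widetilde B_{0\Gamma}E_D=\widetilde B_{0\Gamma}$. Therefore $M^{-1}\widehat S$ fixes the vectors $(\mathbf 0,p_0)$, and $E_D$ is a projection of $\widetilde\bV_{\Gamma,B}$ onto $\widehat\bV_{\Gamma,B}$. By the vertex constraints and the boundary condition, $|\cdot|_S$ is a norm on these spaces. Let $E_D^*$ be the corresponding adjoint. For $\bu\in\widehat\bV_{\Gamma,B}$, the velocity part of $M^{-1}\widehat S(\bu,0)$ is $E_DE_D^*\bu$. Finally, $|\bu|_S^2=(E_D^*\bu,\bu)_S$ gives $|E_D^*\bu|_S\ge|\bu|_S$.
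\end{proof}

We now fix an edge $\cE$. For $\bg\in\bV_\cE$, let $[\bg]_i$ be the least $H^1$ seminorm of a divergence free discrete field on $\Omega_i$ with trace $\bg$. By \eqref{stab}, $|\bg|_{S_i}^2\le\alpha^*[\bg]_i^2$.

For each node $z\in\Gamma_\cE$, choose an adjacent mesh edge $e_z\subset\Gamma_\cE$. Given a field $\bu$ on $\Gamma_\cE$, let $\pi\bu$ be the continuous piecewise quadratic field that equals $\langle\bu\rangle_{e_z}$ at these nodes, vanishes at the ends of the chains, and has the same mean as $\bu$ on each mesh edge.

\begin{lemma}\label{disc}
The following bounds hold, with $C$ depending only on $\gamma_0$.
\begin{itemize}
\item[(i)] If $\bu\in[H^1(\Omega_i)]^2$ is divergence free and vanishes on $\partial\Omega_i\setminus\Gamma_\cE$, then $\pi\bu\in\bV_\cE$ and $[\pi\bu]_i\le C|\bu|_{1,\Omega_i}$.
\item[(ii)] If $\bw\in\bV_\cE$ has zero flux through every mesh edge, then
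\[
[\bw]_i^2\le C\sum_{e\subset\Gamma_\cE}\big(|\bw|_{1/2,e}^2+\ell\,\|\bw\|_{L^\infty(e)}^2\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Choose an adjacent mesh edge $e_z\subset\overline\Omega_i$ for each remaining node $z$ of $\overline\Omega_i$, taking $e_z\subset\partial\Omega_i\setminus\Gamma_\cE$ when $z\in\partial\Omega_i$. On each mesh edge, let $\bw$ be the quadratic with nodal values $\langle\bu\rangle_{e_z}$ and with the same mean as $\bu$. Then $\bw=\pi\bu$ on $\Gamma_\cE$, $\bw=\mathbf 0$ on the rest of $\partial\Omega_i$, and $\bw$ has zero flux out of each element. The means of $\bu$ over two edges of an element $K$ differ by at most $C|\bu|_{1,K}$. The elements of $\Omega_i$ around a node are connected through their edges. Hence $\osc_e\bw\le C\sum_K|\bu|_{1,K}$, where the sum runs over the elements of $\Omega_i$ that touch $e$. Apply Lemma \ref{elem} and sum over the elements.

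(ii) Give the value zero to all nodes outside $\Gamma_\cE$. On each mesh edge outside $\Gamma_\cE$, take the quadratic with the given end values and mean zero. The flux out of every element vanishes, and Lemma \ref{elem} gives the claim.
\end{proof}

Our geometric assumptions concern two patches attached to $\cE$. They need not be unions of elements.

\begin{ass}\label{a1}
There are disjoint domains $\omega^+$ and $\omega^-$, each bounded by a simple closed polygon, such that
\[
\partial\omega^+\cap\partial\omega^-=\overline\cE,\qquad \omega^+\cap\Omega\subset\Omega_i,\qquad\omega^-\cap\Omega\subset\Omega_j,\qquad \diam\omega^\pm\le C_0|x_0-x_1| .
\]
Any two points $y,z\in\partial\omega^\pm$ are joined by an arc of $\partial\omega^\pm$ of diameter at most $C_0|y-z|$.
\end{ass}

The last condition is that of Ahlfors. It makes the patches uniform domains, with constants depending only on $C_0$ \cite{GH}. After scaling to $H_\cE=1$, this has two consequences. The Poincar\'e inequality holds on $\omega^\pm$ with a uniform constant; see \cite{KRW}. By a theorem of Rogers \cite{Rog}, there is a single linear extension operator $\Ext$ that is uniformly bounded from $H^m(\omega^\pm)$ to $H^m(\R^2)$ for both $m=1$ and $m=2$. The patches include the obstacles that they contain, so these constants do not depend on the obstacles.

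Put $\omega=\omega^+\cup\cE\cup\omega^-$ and $r(y)=\min\{|y-x_0|,|y-x_1|\}$. We call $\psi\in H^2(\omega^\pm)$ \emph{admissible} if $\nabla\psi$ vanishes on $\omega^\pm\setminus\Omega$ and its trace vanishes on $\cE\setminus\Omega$.

Let $C_1\ge2C_0^2$ and $\varrho=h_\cE/C_1$. By Assumption \ref{a1}, the discs of radius $\varrho$ about $x_0$ and $x_1$ are disjoint, and they meet $\cE$ only in $e_0$ and $e_1$, respectively.

\begin{ass}\label{a2}
We have $r\ge\varrho$ on $\omega\setminus\Omega$. Each patch has a length $\sigma_\pm\in[\varrho,H_\cE]$ with the following properties.
\begin{itemize}
\item[(i)] Either $\sigma_\pm=H_\cE$, or the patch is \emph{porous}, meaning that $|\psi|_{1,\omega^\pm}\le C_1\sigma_\pm|\psi|_{2,\omega^\pm}$ for all admissible $\psi$.
\item[(ii)] There is $\theta^\pm\in C^2(\overline{\omega^\pm}\setminus\{x_0,x_1\})$, with values in $[0,1]$, that equals $1$ near $\cE$, equals $0$ near $\partial\omega^\pm\setminus\overline\cE$, has zero gradient on $\omega^\pm\setminus\Omega$, and satisfies
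\[
\int_{\omega^\pm\cap\{r>\varrho/2\}}\min\{r,\sigma_\pm\}^2\,|\nabla^2\theta^\pm|^2\le C_1L .
\]
\end{itemize}
\end{ass}

The number $\sigma_\pm^2$ plays the role of a permeability. Condition (i) bounds the permeability from above. Condition (ii) bounds it from below: $\curl\theta^\pm$ carries a unit flux from one end of the edge to the other, with controlled dissipation. The last assumption couples the two sides.

\begin{ass}\label{a3}
At least one of the following holds.
\begin{itemize}
\item[(a)] For each admissible $\psi$ on either patch, there is an admissible $\Psi$ on the other patch that has the same values and gradient on $\cE$ and satisfies $|\Psi|_2\le C_1|\psi|_2$.
\item[(b)] At least one patch is porous. There is $\chi\in C^2(\overline\omega)$, with values in $[0,1]$ and zero gradient on $\omega\setminus\Omega$, that equals $0$ within distance $H_\cE/C_1$ of $x_0$, equals $1$ within that distance of $x_1$, and satisfies $\min\{\sigma_+,\sigma_-\}^2|\chi|_{2,\omega}^2\le C_1L$.
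\end{itemize}
\end{ass}

In the rest of this section, $C$ depends only on $\gamma_0$, $C_0$ and $C_1$. The next lemma shows that the mixed term in the Leibniz rule needs no separate assumption.

\begin{lemma}\label{prod}
Let $\theta=\theta^\pm$, and let $f\in H^2(\omega^\pm)$ vanish near $x_0$ and $x_1$. Then, with an absolute constant,
\[
|\theta f|_2\le C\big(|f|_2+\|f\nabla^2\theta\|\big).
\]
\end{lemma}
\begin{proof}
By density we may take $f$ smooth. Put
\[
I=\big\||\nabla\theta||\nabla f|\big\|,\qquad J=\big\|f|\nabla\theta|^2\big\|,\qquad Y=\|f\nabla^2\theta\| .
\]
Since $\nabla\theta=0$ on the boundary away from $x_0$ and $x_1$, integration by parts gives
\begin{align*}
I^2&=-\int f\dv\big(|\nabla\theta|^2\nabla f\big)\le\sqrt2\,J|f|_2+2YI,\\
J^2&=-\int\theta\dv\big(f^2|\nabla\theta|^2\nabla\theta\big)\le2IJ+4YJ .
\end{align*}
The second line gives $J\le2I+4Y$, and the first then gives $I\le C(|f|_2+Y)$. Finally, $|\theta f|_2\le|f|_2+2I+Y$.
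\end{proof}

\begin{lemma}\label{modulus}
Let Assumptions \ref{a1} and \ref{a2} hold. For an admissible $\psi$ on $\omega^\pm$, put $m(\psi)=\sqrt L\,|\psi|_2+|\langle\nabla\psi\rangle_{e_0}|$. Then
\begin{align}
|\psi(y)-\psi(z)|&\le C\min\{|y-z|,\sigma_\pm\}\,m(\psi)\qquad\text{if }|y-z|\ge\varrho/2,\label{mod1}\\
\|\nabla\psi\|_{\omega^\pm\cap\{r<\varrho\}}&\le C\varrho\,m(\psi).\label{mod2}
\end{align}
If the patch is porous, then $m(\psi)\le C\sqrt L\,|\psi|_2$.
\end{lemma}
\begin{proof}
Scale to $H_\cE=1$ and write $\sigma=\sigma_\pm$. If the patch is porous, let $p$ be the mean of $\psi$. Otherwise $\sigma=1$, and we let $p$ be the affine function with the same mean and the same mean gradient as $\psi$. In both cases $\varphi=\Ext(\psi-p)$ satisfies
\begin{equation}\label{ext}
\|\varphi\|_{H^2(\R^2)}+\sigma^{-1}\|\varphi\|_{H^1(\R^2)}\le C|\psi|_2 .
\end{equation}
Let $t=|y-z|$ and $s=\min\{t,\sigma\}$. Fourier inversion and the Cauchy--Schwarz inequality give
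\[
|\varphi(y)-\varphi(z)|^2\le C|\psi|_2^2\int_{\R^2}\frac{\min\{1,t|\xi|\}^2\,d\xi}{(1+|\xi|^2)(\sigma^{-2}+|\xi|^2)}\le Cs^2\Big(1+\log\frac1s\Big)|\psi|_2^2 .
\]
For the last step, replace $\sigma^{-2}$ by $1$ if $t\le\sigma$, and replace the numerator by $1$ if $t>\sigma$. Since $s\ge\varrho/2$, the logarithmic factor is at most $CL$.

Next, \eqref{log} applied to $\nabla\varphi$, and the scaled trace inequality on the disc of radius $|e_0|$ about $x_0$, give
\[
\varrho^{-1}\|\nabla\varphi\|_{\{r<\varrho\}}+|\langle\nabla\varphi\rangle_{e_0}|\le C\sqrt L\,|\psi|_2 .
\]
In the porous case $\nabla p=0$, and all claims follow. In the other case the last bound gives $|\nabla p|\le Cm(\psi)$, so \eqref{mod1} and \eqref{mod2} hold for $\psi=\varphi+p$.
\end{proof}

\begin{lemma}\label{edge}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $\bv_i$ and $\bv_j$ be divergence free discrete fields on $\Omega_i$ and $\Omega_j$ that vanish on $\partial\Omega$, and whose jump $\bg=(\bv_i-\bv_j)|_{\Gamma_\cE}$ lies in $\bV_\cE$. Put $X=|\bv_i|_{1,\Omega_i}+|\bv_j|_{1,\Omega_j}$.
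\begin{itemize}
\item[(a)] Under Assumption \ref{a3}(a), $[\bg]_i+[\bg]_j\le C\Lambda X$.
\item[(b)] Under Assumption \ref{a3}(b), there are $\bg_i,\bg_j\in\bV_\cE$ with $\bg=\bg_i-\bg_j$ and $[\bg_i]_i+[\bg_j]_j\le C\Lambda X$.
\end{itemize}
\end{lemma}
\begin{proof}
Extend $\bv_i$ and $\bv_j$ by zero into the solid. On $\omega^+$ and $\omega^-$ they have admissible stream functions $\psi^\pm$ with $\psi^\pm(x_0)=0$. The flux constraint gives $\psi^+(x_1)=\psi^-(x_1)=:F$. By \eqref{poly} and the trace inequality on the elements,
\begin{equation}\label{gosc}
\sum_{e\subset\Gamma_\cE}\big(|\bg|_{1/2,e}^2+\ell^{-1}(\osc_e\bg)^2\big)\le CX^2,\qquad|\langle\bg\rangle_{e_0}|\le C\sqrt\ell\,X,
\end{equation}
where the second bound uses $\bg(x_0)=\mathbf 0$.

\emph{Step 1: the part at the mesh scale.} Let $\zeta$ be smooth, with $\zeta=0$ for $r\le\varrho/2$, $\zeta=1$ for $r\ge\varrho$, and $|\nabla^m\zeta|\le C\varrho^{-m}$ for $m\le2$. On $\Gamma_\cE$ put
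\[
\tilde\bg=\curl(\zeta\psi^+)-\curl(\zeta\psi^-)=\zeta\bg+(\psi^+-\psi^-)\curl\zeta .
\]
The function $(1-\zeta)(\psi^+-\psi^-)$ vanishes at every node of $\overline\cE$. Thus $\bg$ and $\tilde\bg$ have the same flux through each mesh edge. They coincide outside $e_0\cup e_1$. On $e\in\{e_0,e_1\}$ we have $|\tilde\bg|+|\bg|\le C\osc_e\bg$, because $\bg$ and $\psi^+-\psi^-$ vanish at the vertex.

Let $\bw=\bg-\pi\tilde\bg$. It has zero flux through each mesh edge. The definition of $\pi$ gives
\[
\|\bw\|_{L^\infty(e)}+|\pi\tilde\bg|_{1/2,e}\le C\sum_{e'}\osc_{e'}\bg,
\]
where $e'$ runs over $e$ and its neighbors in $\Gamma_\cE$. By Lemma \ref{disc}(ii) and \eqref{gosc},
\begin{equation}\label{wb}
[\bw]_i\le C\ell X .
\end{equation}

\emph{Step 2: the cutoff.} Suppose that $f$ is admissible on $\omega^+$ and that
\begin{equation}\label{fb}
\begin{gathered}
|f|_2\le C\Lambda X,\qquad \|\nabla f\|_{\{r<\varrho\}}\le C\varrho\sqrt\Lambda\,X,\\
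|f|\le C\min\{r,\sigma_+\}\sqrt\Lambda\,X\quad\text{for }r\ge\varrho/2 .
\end{gathered}
\end{equation}
The Leibniz rule gives $|\zeta f|_2\le C\Lambda X$. Assumption \ref{a2}(ii) gives $\|\zeta f\nabla^2\theta^+\|\le C\sqrt{L\Lambda}\,X$. Hence $|\theta^+\zeta f|_2\le C\Lambda X$ by Lemma \ref{prod}.

All three factors have zero gradient on the solid part of $\omega^+\cup\cE$, and their product vanishes near $\partial\omega^+\setminus\cE$. Therefore $\curl(\theta^+\zeta f)$, extended by zero, is a divergence free $H^1$ field on $\Omega_i$. It equals $\curl(\zeta f)$ on $\Gamma_\cE$ and vanishes on the rest of $\partial\Omega_i$. Lemma \ref{disc}(i) yields
\begin{equation}\label{cut}
\pi\curl(\zeta f)\in\bV_\cE,\qquad[\pi\curl(\zeta f)]_i\le C\Lambda X .
\end{equation}
The same holds with $\omega^-$, $\sigma_-$ and $\Omega_j$.

\emph{Step 3: proof of (a).} Let $\Psi$ be the function on $\omega^+$ that Assumption \ref{a3}(a) associates with $\psi^-$, and put $f=\psi^+-\Psi$. Then $|f|_2\le CX$, $f(x_0)=f(x_1)=0$, and $\curl f=\bg$ on $\Gamma_\cE$. By \eqref{gosc}, $m(f)\le C\sqrt\Lambda X$, so Lemma \ref{modulus} gives \eqref{fb}. Since $\bg=\bw+\pi\curl(\zeta f)$, the bound on $[\bg]_i$ follows from \eqref{wb} and \eqref{cut}. Exchanging the two sides bounds $[\bg]_j$.

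\emph{Step 4: proof of (b).} On a porous patch, $m(\psi^\pm)\le C\sqrt LX$. The second bound in \eqref{gosc} then gives $m(\psi^\pm)\le C\sqrt\Lambda X$ on both patches. By \eqref{mod1},
\[
|F|\le C\min\{\sigma_+,\sigma_-\}\sqrt\Lambda\,X .
\]
Put $f^\pm=\psi^\pm-F\chi$. These functions are admissible, and $|f^\pm|_2\le C\Lambda X$.

Where $r<H_\cE/C_1$, we have $f^\pm=\psi^\pm-\psi^\pm(x)$, with $x$ the nearest vertex, and Lemma \ref{modulus} applies. Elsewhere $|f^\pm|\le C\sigma_\pm\sqrt\Lambda X$ and $\sigma_\pm\le C_1\min\{r,\sigma_\pm\}$. Thus $f^+$ and $f^-$ satisfy \eqref{fb} on their patches. We take
\[
\bg_i=\bw+\pi\curl(\zeta f^+),\qquad\bg_j=\pi\curl(\zeta f^-).
\]
The terms containing $\chi$ cancel in the difference, so $\bg_i-\bg_j=\bw+\pi\tilde\bg=\bg$. The bound follows from \eqref{wb} and \eqref{cut}.
\end{proof}

\begin{theorem}\label{main}
Assume (A1), (A2), (S1) and (S2), and let every edge satisfy Assumptions \ref{a1}--\ref{a3}. Use deluxe scaling or, if Assumption \ref{a3}(a) holds on every edge, either scaling. Then, on the benign space, $M^{-1}\widehat S$ has smallest eigenvalue $1$, and
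\begin{equation}\label{bound}
\lambda_{\max}\le CN_*^2\,\frac{\alpha^*}{\alpha_*}\,\max_\cE\Big(1+\log\frac{H_\cE k^2}{h_\cE}\Big)^2 .
\end{equation}
The constant $C$ depends only on $\gamma_0$, $C_0$ and $C_1$. In particular, it is independent of $N$, of the lengths $\sigma_\pm$, and of the inf-sup constants of $\Omega$ and of the subdomains.
\end{theorem}
\begin{proof}
Let $\bv\in\widetilde\bV_{\Gamma,B}$. Its minimal extensions, again denoted by $\bv_i$, are divergence free and satisfy $\alpha_*\sum_i|\bv_i|_{1,\Omega_i}^2\le|\bv|_S^2$. Let $\Lambda_*$ be the largest $\Lambda$ over the edges. On each edge, the splitting that defines $E_D$ satisfies
\[
|\bg_i|_{S_i}^2+|\bg_j|_{S_j}^2\le C\alpha^*\Lambda_*^2\big(|\bv_i|_{1,\Omega_i}^2+|\bv_j|_{1,\Omega_j}^2\big).
\]
For multiplicity scaling this is Lemma \ref{edge}(a). For deluxe scaling it follows from either part of that lemma, since the deluxe splitting minimizes the left-hand side.

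The $i$th component of $\bv-E_D\bv$ is the sum of the fields $\bg_i$ over at most $N_*$ edges. Hence
\[
|\bv-E_D\bv|_S^2\le CN_*^2\frac{\alpha^*}{\alpha_*}\Lambda_*^2|\bv|_S^2 .
\]
Lemma \ref{alg} and \eqref{Ldef} complete the proof.
\end{proof}

\section{Satisfying the assumptions}
Throughout this section we assume (A1), (A2), (S1) and (S2).

\subsection{Edges with obstacle-free patches}
We start with a cutoff that ignores the obstacles. Let Assumption \ref{a1} hold and put $\cE'=\partial\omega^+\setminus\cE$. Every arc of $\partial\omega^+$ from $y\in\cE$ to $z\in\cE'$ contains a vertex, so $r(y)\le C_0|y-z|$. It follows that $\dist(\cdot,\cE)+\dist(\cdot,\cE')\ge4c_0r$ in $\R^2$, for some $c_0>0$ depending on $C_0$.

Take a Whitney partition of unity of $\R^2\setminus\{x_0,x_1\}$ whose supports have diameter a small fixed multiple of $r$. Add up the members whose supports meet $\{\dist(\cdot,\cE)\le c_0r\}$. The sum $\theta_0$ is smooth, has values in $[0,1]$, and satisfies
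\begin{equation}\label{theta0}
\begin{gathered}
\theta_0=1\ \text{ if }\dist(\cdot,\cE)\le c_0r,\qquad\theta_0=0\ \text{ if }\dist(\cdot,\cE')\le c_0r,\\
|\nabla^m\theta_0|\le Cr^{-m}\quad(m=1,2).
\end{gathered}
\end{equation}
The construction for $\omega^-$ is the same.

\begin{theorem}\label{clear}
If an edge satisfies Assumption \ref{a1} with $\omega\subset\Omega$, then it satisfies Assumptions \ref{a2} and \ref{a3}(a), with $C_1$ depending only on $C_0$. If all edges are of this kind, \eqref{bound} holds for both scalings.
\end{theorem}
\begin{proof}
Take $\sigma_\pm=H_\cE$ and $\theta^\pm=\theta_0$. The integral in Assumption \ref{a2}(ii) is at most $C\int_{\omega\cap\{r>\varrho/2\}}r^{-2}\le C(L+\log C_1)$, which is below $C_1L$ for large $C_1$. In Assumption \ref{a3}(a), take $\Psi=p+\Ext(\psi-p)$, with $p$ affine as in \eqref{ext}.
\end{proof}

This covers the shape regular polygonal partitions for which \eqref{old} is established in \cite{BS}, with two triangles as patches. It also covers jagged edges, and channels of any length cut along cross-sections that have such patches. Outside the patches, the subdomains may contain any obstacles, cracks or bottlenecks.

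\subsection{Granular media}
Fix $\gamma\in(0,1]$. In the next definition, $d$ is the size of the grains and $\eps$ is their spacing.

\begin{definition}
An edge satisfying Assumption \ref{a1} is \emph{granular} if $\omega\setminus\Omega$ is covered by finitely many compact sets $O_\alpha$, called grains, as follows. The grains form two families $\mathcal F_+$ and $\mathcal F_-$, at most one of which is empty. Each nonempty family has lengths $d_\pm\le\eps_\pm$ such that
\[
\eps_\pm\ge\gamma h_\cE,\qquad \sigma_\pm:=\eps_\pm\big(1+\log(\eps_\pm/d_\pm)\big)^{1/2}\le H_\cE .
\]
For an empty family we put $\sigma_\pm=H_\cE$. Moreover:
\begin{itemize}
\item[\textbf{(G1)}] Each grain of $\mathcal F_\pm$ meets $\overline{\omega^\pm}$ and has diameter at most $d_\pm$. Its \emph{halo} is the set $\{\dist(\cdot,O_\alpha)<\gamma\eps_\pm\}$. All halos are pairwise disjoint.
\item[\textbf{(G2)}] If $\mathcal F_\pm\neq\emptyset$, each point of $\omega^\pm$ is within distance $\eps_\pm/\gamma$ of a disc of radius $\gamma d_\pm$ contained in $\omega^\pm\setminus\Omega$.
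\item[\textbf{(G3)}] No halo meets both $\cE$ and $\partial\omega$. In particular, no halo contains $x_0$ or $x_1$.
\end{itemize}
\end{definition}

No periodicity is required, and the two families are unrelated. A grain may be a cluster of many obstacles, with arbitrarily narrow gaps between them. The ratio $d_\pm/\eps_\pm$ may be of order one or very small.

Choose a point $z_\alpha$ in each grain. We drop the sign of its family and put $\lambda=1+\log(\eps/d)$ and $B_\alpha=B(z_\alpha,2\eps)$. By (G1), the discs $B_\alpha$ of one family have bounded overlap.

\begin{lemma}\label{flat}
There is a smooth $\eta_\alpha$ with values in $[0,1]$, equal to $1$ near $O_\alpha$ and supported within distance $\gamma\eps/2$ of $O_\alpha$, such that
\[
\big|\eta_\alpha\,(\varphi-\varphi(z_\alpha))\big|_2\le C\big(|\varphi|_{2,B_\alpha}+\sigma^{-1}|\varphi|_{1,B_\alpha}\big)\qquad\text{for all }\varphi\in H^2(B_\alpha).
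\]
The constant depends only on $\gamma$.
\end{lemma}
\begin{proof}
If $d\ge\gamma\eps/8$, take a mollified indicator function. Otherwise take a fixed smooth function of $\log(|y-z_\alpha|/2d)/\log(\gamma\eps/4d)$ that equals $1$ for $|y-z_\alpha|\le2d$ and $0$ for $|y-z_\alpha|\ge\gamma\eps/2$. In both cases
\[
|\nabla^m\eta_\alpha(y)|\le C\lambda^{-1}(d+|y-z_\alpha|)^{-m}\qquad(m=1,2).
\]
Let $Y$ be the bracket in the statement. Since $\sigma=\eps\sqrt\lambda$, we have $|\langle\nabla\varphi\rangle_{B_\alpha}|\le C\sqrt\lambda\,Y$. By \eqref{log} and the scaled embedding of $H^2$ in $L^\infty$,
\[
\|\nabla\varphi\|_{B(z_\alpha,t)}+\sup_{B(z_\alpha,t)}|\varphi-\varphi(z_\alpha)|\le Ct\sqrt\lambda\,Y\qquad(d\le t\le2\eps).
\]
Split $B_\alpha$ into $B(z_\alpha,d)$ and at most $C\lambda$ dyadic annuli. On each piece, the terms of the Leibniz rule that contain a derivative of $\eta_\alpha$ have squared $L^2$ norm at most $C\lambda^{-1}Y^2$. Summation gives the claim.
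\end{proof}

We shall use the \emph{flattening}
\[
\mathcal R\varphi=\varphi-\sum_\alpha\eta_\alpha\,(\varphi-\varphi(z_\alpha)).
\]
It is constant near each grain and equals $\varphi$ outside the halos. It has values in $[0,1]$ if $\varphi$ does.

\begin{theorem}\label{gran}
Suppose that every edge is granular or is as in Theorem \ref{clear}. Then \eqref{bound} holds for deluxe scaling, with $C$ depending only on $\gamma_0$, $C_0$ and $\gamma$.

It also holds for multiplicity scaling if, on every granular edge, both families are nonempty, $\gamma\le\sigma_+/\sigma_-\le1/\gamma$, and no halo meets $\cE$.
\end{theorem}
\begin{proof}
We verify the assumptions of Theorem \ref{main} on a granular edge, scaled to $H_\cE=1$, for a large $C_1$ depending on $C_0$ and $\gamma$. By (G3), $r\ge\gamma^2h_\cE\ge\varrho$ on the grains. Also $\sigma_\pm\ge\gamma h_\cE\ge\varrho$.

\emph{Assumption \ref{a2}(i).} Let $\mathcal F_\pm$ be nonempty and let $\psi$ be admissible. Applying $\Ext$ after subtracting the mean, we extend $\nabla\psi$ to a field $\bu$ on $\R^2$ with $|\bu|_1\le C|\psi|_2$. By (G2), the patch is covered by discs $B$ of radius $C\eps_\pm$, with bounded overlap, each containing a disc of radius $\gamma d_\pm$ on which $\bu=\mathbf 0$. Then \eqref{log} gives $|\langle\bu\rangle_B|\le C\sqrt\lambda\,|\bu|_{1,B}$, and so $\|\bu\|_B\le C\sigma_\pm|\bu|_{1,B}$. Summation shows that the patch is porous.

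\emph{Assumption \ref{a2}(ii).} We treat $\omega^+$ and modify $\theta_0$ in each halo. Fix $C_2\ge4$ so large that, by \eqref{theta0}, $\theta_0$ is constant on $B_\alpha$ whenever $B_\alpha$ meets $\partial\omega^+$ and $r(z_\alpha)>C_2\eps$.

For a grain with $r(z_\alpha)>C_2\eps$, subtract $\eta_\alpha(\theta_0-\theta_0(z_\alpha))$. This changes $\theta_0$ on $\overline{\omega^+}$ only if $B_\alpha\subset\omega^+$, and then the grain belongs to $\mathcal F_+$. On $B_\alpha$ the function $r$ is comparable to $r(z_\alpha)$. By Lemma \ref{flat} and \eqref{theta0}, the change contributes at most
\[
C\int_{B_\alpha}\min\{r,\sigma_+\}^2\big(r^{-4}+\sigma_+^{-2}r^{-2}\big)\le C\int_{B_\alpha}r^{-2}
\]
to the weighted integral. These terms add up to at most $CL$.

Only boundedly many grains have $r(z_\alpha)\le C_2\eps$. For each of them take an ordinary cutoff $\eta$, with values in $[0,1]$, equal to $1$ near the grain and supported within distance $\gamma\eps/2$ of it, with $|\nabla^m\eta|\le C\eps^{-m}$. Replace $\theta_0$ by $(1-\eta)\theta_0+c_\alpha\eta$, where $c_\alpha=1$ if the halo meets $\cE$ and $c_\alpha=0$ otherwise. By (G3), the values near $\partial\omega^+$ are unchanged, and $r$ is comparable to $\eps$ on the support of $\eta$. Each of these grains therefore contributes at most $C$.

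The resulting function is $\theta^+$. The contribution of $\theta_0$ itself was bounded in Theorem \ref{clear}.

\emph{Assumption \ref{a3}(b).} Let $\chi_0$ be smooth, with values in $[0,1]$ and with first and second derivatives bounded by $C$. Let it equal $0$ and $1$ on the discs of radius $|x_0-x_1|/3$ about $x_0$ and $x_1$, respectively. Put $\chi=\mathcal R\chi_0$. Lemma \ref{flat} gives $|\chi|_{2,\omega}\le C/\min\{\sigma_+,\sigma_-\}$.

If the support of $\eta_\alpha$ comes within distance $1/C_1$ of a vertex, then $\gamma\eps/2\le1/C_1$ by (G3). For large $C_1$, the function $\chi_0$ is then constant on $B_\alpha$. Hence $\chi=\chi_0$ within distance $1/C_1$ of the vertices.

\emph{Assumption \ref{a3}(a), under the additional conditions.} Let $\psi$ be admissible on $\omega^-$, with mean $p$, and put $\varphi=\Ext(\psi-p)$. Since no halo meets $\cE$, the function $\Psi=p+\mathcal R\varphi$ has the same values and gradient as $\psi$ on $\cE$. It is admissible on $\omega^+$. By \eqref{ext}, Lemma \ref{flat} and the comparability of $\sigma_+$ and $\sigma_-$, we have $|\Psi|_2\le C|\psi|_2$. The other direction is symmetric.
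\end{proof}

\subsection{Tightly packed lattices}
Condition (G1) excludes packings in which all neighboring grains nearly touch. We treat a periodic family of such packings by applying Lemma \ref{edge} to each gap. Let $G$ be a closed convex polygon with the symmetries of the square, such that
\[
[-\gamma,\gamma]^2\subset G\subset(-\tfrac12,\tfrac12)^2 .
\]
Let $\Omega$ be a square with corners in $\mathbb Z^2$ and sides parallel to the axes, from which the grains $z+G$, $z\in\mathbb Z^2$, are removed. A \emph{pore} is the fluid part of a unit lattice cell, and a \emph{throat} is the fluid part of a side of a cell. The subdomains are the blocks of $n\times n$ pores in a Cartesian partition, with $H=n\ge2$. The $n$ throats between two blocks form one edge, with one flux constraint.

\begin{theorem}\label{tight}
In this setting, suppose that each pore is a union of elements, and let $h$ be the shortest mesh edge on $\Gamma$. Then, for both scalings,
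\[
\lambda_{\max}\le C\,\frac{\alpha^*}{\alpha_*}\Big(1+\log\frac{Hk^2}{h}\Big)^2 ,
\]
where $C$ depends only on $\gamma_0$ and $\gamma$. In particular, $C$ is independent of $n$ and of the width of the gaps.
\end{theorem}
\begin{proof}
\emph{Step 1: the resistance of a throat.} Let $(q,q)\in\partial G$, with $q\ge\gamma$. By symmetry and convexity, $G\subset\{y_1+y_2\le2q\}$. The channel between the grains at $(0,0)$ and $(0,1)$ is
\[
\{|y_1|<q,\ |y_2-\tfrac12|<w(y_1)\},
\]
where $w$ is positive, even, convex and $1$-Lipschitz. Each pore consists of four half channels and a central square of side $2w(q)$. Put $R=\int_0^qw^{-3}$. Then $R\ge c\,w(q)^{-2}$.

A divergence free field $\bu$ that vanishes on the grains has the same flux $F$ through all cross-sections of a half channel. On each of them, $F^2\le Cw^3\int|\nabla\bu|^2\,dy_2$. Hence the flux $F_t$ through a throat $t$ of a pore $P$ satisfies
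\begin{equation}\label{res}
RF_t^2\le C|\bu|_{1,P}^2 .
\end{equation}

Conversely, a Whitney partition of unity gives a smooth $\tilde w$ with $cw\le\tilde w\le w$, $|\tilde w'|\le C$ and $|\tilde w''|\le C/w$. Let $\tau$ be smooth, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. The field $\curl\tau\big((y_2-\frac12)/\tilde w(y_1)\big)$ carries a unit flux through the channel, and its squared $H^1$ seminorm is at most $CR$.

Given throat fluxes $F_t$ whose outward sum vanishes on each pore, we use the corresponding multiples of this field in the channels. We complete them by a divergence free extension in each central square, at a cost of at most $Cw(q)^{-2}\sum_tF_t^2$. This defines a divergence free \emph{network field} $\mathbf U$ that vanishes on the grains and satisfies
\begin{equation}\label{net}
|\mathbf U|_{1,P}^2\le CR\sum_{t\subset\partial P}F_t^2 .
\end{equation}

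\emph{Step 2: the fluxes.} Let $\bv_i$, $\bv_j$, $\bg$ and $X$ be as in Lemma \ref{edge}. The stream functions of $\bv_i$ and $\bv_j$ are constant on each grain, so they define functions on the lattice points of the two blocks. Reflect the second one in the common side and subtract it from the first. By the flux constraint, the difference $\Phi$ can be normalized to vanish at both ends of that side.

Let $\|\delta\Phi\|^2$ be the sum of the squared differences of $\Phi$ between neighboring lattice points. Then \eqref{res} gives $R\|\delta\Phi\|^2\le CX^2$. The discrete Sobolev inequality \cite{TW} gives $\max|\Phi|^2\le C(1+\log n)\|\delta\Phi\|^2$.

Take $\theta_0$ from \eqref{theta0}, with the square block as patch and the whole common side as edge, and set it to zero at the two ends of that side. Then $\|\delta\theta_0\|^2\le C(1+\log n)$, and therefore
\[
R\|\delta(\theta_0\Phi)\|^2\le C(1+\log n)^2X^2 .
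\]
Let $\mathbf U$ be the network field on $\Omega_i$ whose fluxes are the differences of $\theta_0\Phi$. It vanishes on $\partial\Omega_i\setminus\Gamma_\cE$, and it has the same flux $F_t$ as $\bg$ through each throat $t\subset\Gamma_\cE$. By \eqref{net} and Lemma \ref{disc}(i),
\[
[\pi\mathbf U]_i\le C(1+\log n)X .
\]

\emph{Step 3: the remainder.} Let the throat $t\subset\Gamma_\cE$ separate the pores $P^+\subset\Omega_i$ and $P^-\subset\Omega_j$, and put $X_t=|\bv_i|_{1,P^+}+|\bv_j|_{1,P^-}$. Consider the network field on $P^+$ that carries the flux $F_t$ through $t$ and the opposite throat. The construction in Lemma \ref{disc}(i), with these two throats in place of $\Gamma_\cE$, turns it into a divergence free discrete field $\bw_t$. This field vanishes on the grains and equals $\pi\mathbf U$ on $t$. By \eqref{net} and \eqref{res}, $|\bw_t|_{1,P^+}\le CX_t$.

The fields $\bv_i-\bw_t$ on $P^+$ and $\bv_j$ on $P^-$ have the jump $\bg-\pi\mathbf U$ on $t$. This jump has zero flux and vanishes at the ends of $t$. The two isosceles triangles with base $t$ and height $\gamma|t|$ lie in the half channels, so they are obstacle-free patches. We apply Theorem \ref{clear} and Lemma \ref{edge}(a), with $P^\pm$ as subdomains and $t$ as edge. This gives a divergence free discrete extension of the jump to $P^+$, vanishing on $\partial P^+\setminus t$, with seminorm at most $C(1+\log(k^2/h))X_t$.

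Different throats of $\Gamma_\cE$ belong to different pores. Adding these extensions and using Step 2, we obtain
\[
[\bg]_i\le C\big(1+\log n+\log(k^2/h)\big)X .
\]
The same bound holds for $[\bg]_j$. We conclude as in Theorem \ref{main}, with $N_*=4$.
\end{proof}

\section{Comparison with the inf-sup dependent estimate}
We first show how large the removed factor is. In this section $h$ is the largest element diameter.

\begin{proposition}\label{beta}
Let $\Omega_i$ be contained in a square of side $H$, with $|\Omega_i|\ge\gamma H^2$, and suppose that $\|\bv\|_{\Omega_i}\le C_1\sigma|\bv|_{1,\Omega_i}$ for all $\bv\in[H_0^1(\Omega_i)]^2$. If $h/H$ is small enough, depending on $\gamma$, the discrete inf-sup constant of $\Omega_i$ satisfies $\tilde\beta\le C\sigma/H$.
\end{proposition}
\begin{proof}
Let $q$ be the elementwise mean of $y_1-\langle y_1\rangle_{\Omega_i}$. The lower bound on the area gives $\|q\|_{\Omega_i}\ge cH^2-hH\ge cH^2/2$. A discrete field $\bv\in[H^1_0(\Omega_i)]^2$ has piecewise constant divergence, so
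\[
b(\bv,q)=\int_{\Omega_i}y_1\dv\bv=-\int_{\Omega_i}v_1\le C_1H\sigma|\bv|_{1,\Omega_i}.\qedhere
\]
\end{proof}

The inequality assumed here holds on a square filled with a granular medium, by the first part of the proof of Theorem \ref{gran}. When $d$ is comparable to $\eps$, the quantity $(H/\sigma)^2$ is comparable to the number of grains in the square. The right-hand side of \eqref{old} then exceeds that of \eqref{new} by at least a fixed multiple of this number.

The next result shows that the second part of Theorem \ref{gran} needs a condition relating the two sides.

\begin{proposition}\label{fail}
Let $\omega^\pm$ be squares of side $H$ whose common open side $\cE\subset\Omega$ is an edge. Let $\Omega_i=\omega^+$ and $\Omega_j=\omega^-\cap\Omega$, where $\omega^-$ is porous with length $\sigma$. If $h\le H/64$, then with multiplicity scaling
\[
\lambda_{\max}\ge c\,\frac{\alpha_*}{\alpha^*}\Big(\frac H\sigma\Big)^2 ,
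\]
where $c>0$ depends only on $\gamma_0$ and $C_1$.
\end{proposition}
\begin{proof}
Let $\varphi$ be smooth, equal to $1$ within distance $H/8$ of the midpoint of $\cE$ and to $0$ beyond distance $H/4$, with $|\varphi|_2\le C/H$. Put $\bv_i=\pi\curl\varphi\in\bV_\cE$, and let all other components of $\bv$ vanish. Then $\bv\in\widetilde\bV_{\Gamma,B}$, and $|\bv|_S^2\le C\alpha^*H^{-2}$ by Lemma \ref{disc}(i).

The $j$th component of $E_D\bv$ is $\bv_i/2$ on $\cE$ and zero elsewhere. Let $\psi$ be the stream function of its minimal extension, normalized to vanish on the other three sides of $\omega^-$. Since $\pi$ preserves the fluxes through the mesh edges, $\psi=1/2$ on the middle segment of $\cE$ of length $H/8$. Integration along the lines normal to $\cE$ gives $|\psi|_1^2\ge1/32$. The patch is porous, so $|E_D\bv|_S^2\ge\alpha_*|\psi|_2^2\ge c\,\alpha_*\sigma^{-2}$. Lemma \ref{alg} gives the claim.
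\end{proof}

For fixed $k$, with $d$, $\eps$ and the mesh size all comparable, this lower bound has order $(H/h)^2$. If the edges satisfy the hypotheses of the first part of Theorem \ref{gran}, deluxe scaling gives $C(1+\log(H/h))^2$ on the same problem, with the same coarse space.

\section{Conclusions}
We have removed the factor $\tilde\beta^{-2}$ from the BDDC estimate of \cite{BS} for edges with obstacle-free patches, for granular media, and for tightly packed symmetric lattices. In these cases the vertices and one flux per edge suffice, whatever the number of obstacles in a subdomain. The estimates require no quasi-uniformity, and in the first two cases the edges may be jagged.

The analysis is two-dimensional, because it relies on a scalar stream function. It leaves the logarithmic factor unchanged, and it does not cover arbitrary arrangements of obstacles inside the patches. Media whose permeability varies strongly within one patch remain open.

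\end{document}
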